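\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{crlry}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmtn}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ro}{R_{\mathrm{opt}}}
\newcommand{\Ri}{R_{\mathrm{ind}}}
\title{Necessary and sufficient conditions for asymptotic Bayes optimality of single cutoff tests under general normal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which single cutoff tests are asymptotically Bayes optimal under sparsity (ABOS) for normal test statistics with a known, unstructured covariance matrix. For tests based on arbitrary linear statistics we give necessary and sufficient conditions on the statistics and the cutoff together. In particular, for a fixed loss and well behaved partial correlations, a linear ABOS test of $m$ hypotheses exists if and only if the fourth powers of the partial correlations sum to $o(m)$. This covers models with $o(m)$ factors and excludes first order autoregressions. We also give a closed form nonlinear statistic that needs no such condition, characterize its ABOS cutoffs, and find the leading term of their excess risk. At the Bayes cutoff its excess risk obeys a finite sample bound for every covariance matrix. For equicorrelated statistics, the cutoff characterization of Roy and Bhandari turns out to need a correction term, which we identify. Finally we characterize the Bayesian FDR levels that lead to ABOS tests.
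\end{abstract}

\section{Introduction:}
Genomic, astronomical and financial studies test thousands of hypotheses at once. Few of the null hypotheses are false, and the statistics are usually correlated. The classical approach controls an error rate such as the FDR \citep{BH}, while the Bayesian approach minimizes an expected loss.

\citet{B11} connected the two for independent normal statistics. They call a rule ABOS if the ratio of its risk to the Bayes risk tends to one, and they characterize the ABOS cutoffs. \citet{NR} obtained oracle inequalities and rates for FDR thresholding, also under independence.

The main theorem of \citet{RB} states that the same characterization holds for equicorrelated statistics after their mean is subtracted. The closest later work is \citet{GCb}. For a known one-factor covariance, they find the leading term of the Bayes risk and prove that several stepwise procedures attain it.

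In this paper we obtain necessary and sufficient conditions without any factor structure, for all linear statistics at once. The conditions show that for many covariances no linear adjustment is ABOS. A nonlinear adjustment restores the characterization, and for it we go beyond the leading term of the risk. With a proportion $p$ of signals, its relative excess risk at the Bayes cutoff is at most $p^{1-o(1)}$. A comparison with an independent problem, as in the earlier papers, cannot give this rate: we show that the two Bayes risks can differ by a relative amount $p^{(1-r)/(1+r)+o(1)}$, where $r$ is the largest absolute partial correlation.

Several ingredients are borrowed. The residuals $Y_i$ below appear in \citet{CSX} and \citet{HJ}. Posterior odds among models with one signal are used by \citet{W20} and \citet{GCa}, and posterior probabilities based on a neighbourhood by \citet{KHR}. The reduction of a sparse correlated problem to small local ones, with error exponents that depend on the correlations, goes back at least to \citet{JZZ}. Adding signals one at a time is Lindeberg's replacement device.

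Section \ref{s2} gives the model, three lemmas and the assumptions. Section \ref{s3} proves the main results, Theorems \ref{oracle}, \ref{main}, \ref{linear} and \ref{equi}. Section \ref{s4} treats Bayesian FDR control, and Section \ref{s5} discusses what remains open.

\section{Setup and assumptions:}\label{s2}
Let $\theta_1,\dots,\theta_m$ be independent Bernoulli$(p)$ variables. Given these, let $\mu_i\sim N(0,\sigma_0^2+\theta_i\tau^2)$ independently, and let $\mathbf X\mid\boldsymbol\mu\sim N(\boldsymbol\mu,\Sigma_\epsilon)$. The parameters are known and $\Sigma=\Sigma_\epsilon+\sigma_0^2I$ is positive definite. We test $H_{0i}:\theta_i=0$. A false rejection costs $\delta$ and a missed signal costs $1$. Put
\[
f=(1-p)/p,\qquad L=2\log(\delta f).
\]
A rule that rejects $H_{0i}$ on the event $A_i$ has risk
\[
R=p\sum_i(t_{1i}+t_{2i}),\qquad t_{1i}=\delta f\,\PP(A_i\mid\theta_i=0),\quad t_{2i}=\PP(A_i^c\mid\theta_i=1).
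\]
Let $\Ro$ be the least risk of any rule based on $\mathbf X$. A rule is ABOS if $R/\Ro\to1$.

With $\Omega=\Sigma^{-1}$, define
\[
u_i=\tau^2\Omega_{ii},\qquad r_{ij}=\frac{\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}},\qquad Y_i=\frac{(\Omega\mathbf X)_i}{\sqrt{\Omega_{ii}}}.
\]
For $i\ne j$, the $r_{ij}$ are the partial correlations up to sign. Let $\lambda$ be the largest eigenvalue of $(r_{ij})$ and $\bar u=\max_iu_i$. Set $Z=\Omega^{1/2}\mathbf X$ and $x_i=\Omega^{1/2}e_i/\sqrt{\Omega_{ii}}$. Then $x_i'x_j=r_{ij}$, $Y_i=x_i'Z$, and
\begin{equation}\label{white}
Z\mid\boldsymbol\theta\sim N\Big(0,\,I+\sum_j\theta_ju_jx_jx_j'\Big),\qquad \sum_jx_jx_j'\preceq\lambda I.
\end{equation}
Write $\PP_0$ for the law of $Z$ with no signal and $\PP_j$ for its law when $j$ is the only signal. Let
\[
\ell_j=\frac1f\frac{d\PP_j}{d\PP_0}=\frac{1}{f\sqrt{1+u_j}}\exp\Big\{\frac{u_jY_j^2}{2(1+u_j)}\Big\}.
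\]
As usual $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to the standard normal law. The first lemma measures the effect of one extra signal.

\begin{lma}\label{one}
Let $\Gamma\succeq I$ and $Q_s=N(0,\Gamma+shh')$ for $0\le s\le1$. Let $\Pi$ be an orthogonal projection, $y=\Pi y$ a unit vector, $c\ge0$ and $E=\{(y'Z)^2\ge c\}$. Let $A$ be an event depending only on $\Pi Z$, and put $w=\min(1,\|\Pi h\|^2)$. Then
\begin{enumerate}
\item[(i)] $Q_1(A)\ge(1-w)Q_0(A)$;
\item[(ii)] $Q_1(E)\le Q_0(E)\exp\{(c+1)(y'h)^2/2\}$;
\item[(iii)] $Q_1(A)-Q_0(A)\le(c+2)\,w\,Q_1(E)$ if $A\subset E$.
\end{enumerate}
\end{lma}
\begin{proof}
Replacing $h$ by $\Pi h$ leaves the law of $\Pi Z$ unchanged, so assume $h=\Pi h$. Part (i) follows from $dQ_1/dQ_0\ge(1+h'\Gamma^{-1}h)^{-1/2}\ge1-w$.

For (ii), $Q_s(E)=2\bar\Phi(t)$ with $t^2=c/v$ and $v=y'\Gamma y+s(y'h)^2\ge1$. Mills' inequality $t\phi(t)/\bar\Phi(t)\le1+t^2$ shows that the derivative of $\log\bar\Phi(t)$ in $v$ is at most $(c+1)/2$.

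Part (iii) is trivial if $w=1$. Otherwise put $\Gamma_s=\Gamma+shh'$, so that $h'\Gamma_s^{-1}h\le w$. Differentiating the density gives
\[
\frac{d}{ds}Q_s(A)=\tfrac12\EE\big[\{(h'\Gamma_s^{-1}Z)^2-h'\Gamma_s^{-1}h\};A\big]\le\tfrac w2\,\EE[\xi^2;E],
\]
where $\xi$ is standard normal and jointly normal with $y'Z$. Regressing $\xi$ on $y'Z$ gives $\EE[\xi^2\mid E]\le1+t\phi(t)/\bar\Phi(t)\le c+2$. Now use $Q_s(E)\le Q_1(E)$ and integrate.
\end{proof}

The next lemma reduces both errors to configurations with at most one signal.

\begin{lma}\label{reduce}
Let $\Pi,y,c,E,A$ be as above, and reject $H_{0i}$ on $A$. Take a set of indices $N$ with $i\notin N$, and let $J$ be the complement of $N\cup\{i\}$. Put
\[
M=|N|+\sum_{k\in J}\min(1,u_k\|\Pi x_k\|^2),\qquad \tilde t(A)=\delta f\,\PP_0(A)+\delta\sum_{j\in N}\PP_j(A).
\]
Then
\begin{equation}\label{II}
|t_{2i}-\PP_i(A^c)|\le pM.
\end{equation}
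If also $A\subset E$, $\Lambda\ge c+2$, and $\Lambda u_k(y'x_k)^2\le1$ for all $k\in J$, then
\begin{equation}\label{I}
(1-pM)\tilde t(A)\le t_{1i}\le\tilde t(A)+pM\big\{\delta|N|+2\Lambda e^{p\Lambda M}\delta f\,\PP_0(E)\big\}.
\end{equation}
\end{lma}
\begin{proof}
Put $w_k=\min(1,u_k\|\Pi x_k\|^2)$, so that $\sum_{k\ne i}w_k\le M$. For $j\in\{0,\dots,m\}$ and a set $B$ containing neither $i$ nor $j$, let $\PP_j^B$ be obtained from $\PP_j$ by making each $k\in B$ a signal independently with probability $p$. Adding these signals one at a time, Lemma \ref{one}(i) gives
\[
\PP_j^B(A)\ge\PP_j(A)\prod_{k\in B}(1-pw_k).
\]
The same holds for $A^c$, so $|\PP_j^B(A)-\PP_j(A)|\le pM$. This proves \eqref{II}. Keeping only configurations with at most one signal in $N$, we get
\[
t_{1i}\ge(1-p)^{|N|}\Big\{\delta f\,\PP_0^J(A)+\delta\sum_{j\in N}\PP_j^J(A)\Big\}\ge(1-pM)\tilde t(A).
\]
A union bound over the signals in $N$ gives
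\[
t_{1i}\le\delta f\,\PP_0^J(A)+\delta\sum_{j\in N}\{\PP_j(A)+pM\}.
\]
It remains to bound $\PP_0^J(A)$. For $k\in J$ we have $u_k(y'x_k)^2\le w_k$. Since $e^{x/2}\le1+x$ on $[0,1]$, Lemma \ref{one}(ii) gives $\PP_0^B(E)\le e^{p\Lambda M}\PP_0(E)$ for every $B\subset J$. For $k\in J\setminus B$, parts (iii) and (ii) give
\[
\PP_0^{B\cup\{k\}}(A)-\PP_0^B(A)=p\{\PP_k^B(A)-\PP_0^B(A)\}\le p\Lambda w_k\,e^{1/2}\,\PP_0^B(E).
\]
Summing these increments as $B$ grows from $\emptyset$ to $J$ proves \eqref{I}.
\end{proof}

\begin{lma}\label{lower}
With $N$ as above and $S=\sum_{j\in N}\ell_j$, the quantity $\tilde t(A)+\PP_i(A^c)$ is minimized over all events by $A=\{\ell_i\ge\delta(1+S)\}$. The minimum is
\[
b_i^N=1-f\,\EE_0(\ell_i-\delta-\delta S)_+\in[0,1],
\]
and every rule satisfies $t_{1i}+t_{2i}\ge(1-p)^{|N|}b_i^N$.
\end{lma}
\begin{proof}
The first claims follow from $\tilde t(A)+\PP_i(A^c)=1-f\,\EE_0[\ell_i-\delta-\delta S;A]$. The signals outside $N\cup\{i\}$ add an independent vector $\zeta$ to $Z$. Condition on $\zeta$ and keep only configurations with at most one signal in $N\cup\{i\}$. A rule with rejection region $A$ then has
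\[
t_{1i}+t_{2i}\ge(1-p)^{|N|}\,\EE\big\{\tilde t(A-\zeta)+\PP_i((A-\zeta)^c)\big\}\ge(1-p)^{|N|}b_i^N.\qedhere
\]
\end{proof}

All parameters may vary with $m$, and all remainders below are uniform in $i$.

\begin{asmtn}\label{A1}
$p\to0$, $L\to\infty$, and the ratios $C_i=L/u_i$ lie in a fixed compact subset of $(0,\infty)$.
\end{asmtn}
\begin{asmtn}\label{A2}
$\log\lambda+|\log\delta|=o(\log(1/p))$, and $\max_{i\ne j}|r_{ij}|\le r$ for a fixed $r<1$.
\end{asmtn}

When $u_i=u$ and $L/u\to C$, Assumption \ref{A1} is the framework of \citet{B11}, whose $\log v$ equals $L+\log u$. We impose nothing on $mp$. Under Assumption \ref{A2}, $L\sim2\log(1/p)$.

We shall need the errors of the one-coordinate problem. Put $a_i=L+\log(1+u_i)$ and, for $l>-a_i$,
\begin{gather*}
E_i(l)=\{\ell_i\ge\delta e^{l/2}\}=\{Y_i^2\ge(1+1/u_i)(a_i+l)\},\\
F_i(l)=\delta f\,\PP_0(E_i(l)),\qquad G_i(l)=\PP_i(E_i(l)^c),\qquad b_i=F_i+G_i.
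\end{gather*}
With $z=\sqrt{(a_i+l)/u_i}$ we have $G_i(l)=2\Phi(z)-1$ and $G_i'(l)=z\phi(z)/(a_i+l)$. Since $z\phi(z)\le1/4$, a change of measure gives
\begin{equation}\label{F}
F_i(l)=\int_l^\infty e^{-s/2}G_i'(s)\,ds\le\frac{e^{-l/2}}{2(a_i+l)},\qquad b_i'(l)=(1-e^{-l/2})G_i'(l).
\end{equation}
Let $g_i=\sqrt{C_i}\,\phi(\sqrt{C_i})$, $h_i=2\Phi(\sqrt{C_i})-1$ and $\psi(l)=l+2e^{-l/2}-2$. Under Assumption \ref{A1}, $G_i'(l)\sim g_i/L$ whenever $l=o(L)$. For such $l$, \eqref{F} and dominated convergence yield
\begin{equation}\label{scalar}
F_i(l)\sim\frac{2g_ie^{-l/2}}{L},\qquad G_i(l)=h_i+o(1),\qquad b_i(l)-b_i(0)=(1+o(1))\frac{g_i\psi(l)}{L}.
\end{equation}
Independent coordinates with signal strengths $u_i$ have Bayes risk $\Ri=p\sum_ib_i(0)$. Lemma \ref{lower} with $N=\emptyset$ gives
\begin{equation}\label{ind}
\Ro\ge\Ri\sim p\sum_ih_i\asymp mp.
\end{equation}

\section{Asymptotic Bayes Optimality under Sparsity (ABOS):}\label{s3}
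Under independence, Theorem 3.2 of \citet{B11} says that the cutoff $\log v+l$ for the squared standardized observations is ABOS if and only if
\begin{align}
&l=o(L),\label{l1}\\
&l+2\log L\to\infty.\label{l2}
\end{align}
Under dependence, a signal at $j$ can make $Y_i$ large at a null coordinate $i$. We therefore let each coordinate compete with its neighbours. Define
\[
N_i=\{j\ne i:4a_iu_jr_{ij}^2>1\},\qquad S_i=\sum_{j\in N_i}\ell_j,\qquad T_i=2\log\frac{f\ell_i}{1+S_i}.
\]
Let $R(l)$ be the risk of the single cutoff test that rejects $H_{0i}$ on
\[
A_i(l)=\{T_i\ge L+l\}=\{\ell_i\ge\delta e^{l/2}(1+S_i)\}.
\]
Given $\Omega$, the test takes $O(m^2)$ operations. Let $\Pi_i$ project onto the span of $\{x_j:j\in N_i\cup\{i\}\}$. Let $M_i$ be the quantity $M$ of Lemma \ref{reduce} for $N=N_i$ and $\Pi=\Pi_i$.

\begin{thm}\label{oracle}
For every $m$ and every $\Sigma$, if $L\ge2$ and $\min_iu_i\ge1$, then
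\[
0\le R(0)-\Ro\le p^2\sum_iM_i\big(2+\delta|N_i|+8e^{4pa_iM_i}\big).
\]
Under Assumption \ref{A1}, $R(0)/\Ro=1+O\{(1+\delta)p\lambda^3L^5\}$ whenever this remainder is bounded.
\end{thm}
\begin{proof}
Let $|l|\le L/2$. We have $A_i(l)\subset E_i(l)$, and the cutoff $c=(1+1/u_i)(a_i+l)$ satisfies $c+2\le4a_i$. So Lemma \ref{reduce} applies with $y=x_i$ and $\Lambda=4a_i$. By \eqref{F}, $F_i(l)\le e^{-l/2}/a_i$, and hence
\begin{equation}\label{sand}
(1-pM_i)\tilde t(A_i(l))\le t_{1i}\le\tilde t(A_i(l))+pM_i\big(\delta|N_i|+8e^{-l/2+4pa_iM_i}\big).
\end{equation}
At $l=0$, this bound, \eqref{II} and Lemma \ref{lower} give
\[
t_{1i}+t_{2i}\le b_i^{N_i}+pM_i\big(1+\delta|N_i|+8e^{4pa_iM_i}\big).
\]
By Lemma \ref{lower} again, every rule has $t_{1i}+t_{2i}\ge b_i^{N_i}-pM_i$. Summing over $i$ proves the inequality. By \eqref{white},
\begin{equation}\label{size}
|N_i|\le4a_i\bar u\lambda,\qquad M_i\le\bar u\sum_k\|\Pi_ix_k\|^2\le\bar u\lambda(|N_i|+1).
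\end{equation}
Under Assumption \ref{A1} these are $O(\lambda L^2)$ and $O(\lambda^2L^3)$. The last claim now follows from \eqref{ind}.
\end{proof}

The theorem allows partial correlations arbitrarily close to $\pm1$. If every row of $\Omega$ has at most $d$ nonzero entries, then $M_i\le d^2$. For fixed $d$ and $\delta$ the relative excess risk is then $O(p)$.

This order is exact for the test. Take $\delta=1$ and independent pairs with unit null variances and a fixed nonzero correlation. The test rejects at most one member of a pair. With probability of order $p^2$, both members are signals with $X_i^2>4L$. Rejecting also when $X_i^2>4L$ therefore saves at least a constant times $mp^2$, and adds only $O(mp^4)$ in false rejections.

\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, $\Ro\sim p\sum_ih_i$, and the test $T_i\ge L+l$ is ABOS if and only if \eqref{l1} and \eqref{l2} hold. Moreover, if $l=o(L)$ and $0<\beta<(1-r)/(2+2r)$ is fixed, then
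\begin{equation}\label{curve}
\frac{R(l)}{\Ro}=1+(1+o(1))\,\gamma\,\frac{l+2e^{-l/2}-2}{L}+O(p^\beta),\qquad\gamma=\frac{\sum_ig_i}{\sum_ih_i}.
\end{equation}
\end{thm}
\begin{proof}
Let $l=o(L)$ and $t=\delta e^{l/2}=p^{o(1)}$. By \eqref{size}, $|N_i|$ and $M_i$ are at most $p^{-o(1)}$. We first bound the chance of confusing $i$ with a neighbour.

\begin{lma}\label{conf}
For fixed $\kappa\in(1/2,1/(1+r))$,
\[
D_i:=f\,\EE_0[\min(\ell_i,tS_i);\ \ell_i\ge t]\le p^{2\kappa-1-o(1)}.
\]
\end{lma}
\begin{proof}
For $x\ge1$ we have $\min(x,S_i)\le\sum_{j\in N_i}x^{1-\kappa}\ell_j^\kappa\le\sum_{j\in N_i}(x\ell_j)^\kappa$. Take $x=\ell_i/t$ and use $\ell_j\le e^{Y_j^2/2}/f$ to get
\[
D_i\le t^{1-\kappa}f^{1-2\kappa}\sum_{j\in N_i}\EE_0e^{\kappa(Y_i^2+Y_j^2)/2}.
\]
Each expectation equals $\{(1-\kappa)^2-\kappa^2r_{ij}^2\}^{-1/2}$, which is bounded.
\end{proof}

Write $A=A_i(l)$ and $E=E_i(l)$, and choose $\kappa>\beta+1/2$. On $A$ we have $\ell_i\ge\max(t,tS_i)$, so
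\[
\delta\sum_{j\in N_i}\PP_j(A)=\delta f\,\EE_0[S_i;A]\le e^{-l/2}D_i.
\]
On $E\setminus A$ we have $0\le\ell_i-t\le\min(\ell_i,tS_i)$. If in addition $\ell_i\ge(1+\varepsilon)t$, then $\ell_i\le(1+1/\varepsilon)(\ell_i-t)$. With $\varepsilon=p^{\kappa-1/2}$ this gives
\[
\PP_i(E\setminus A)\le G_i(l+2\varepsilon)-G_i(l)+(1+1/\varepsilon)D_i\le p^{\kappa-1/2-o(1)}.
\]
Also $\delta f\,\PP_0(E\setminus A)\le e^{-l/2}\PP_i(E\setminus A)$. Substituting these three bounds in \eqref{sand} and \eqref{II}, we obtain
\begin{equation}\label{errors}
t_{1i}=F_i(l)+O(p^\beta),\qquad t_{2i}=G_i(l)+O(p^\beta).
\end{equation}
At $l=0$, \eqref{errors} and \eqref{ind} show that $\Ro=\Ri\{1+O(p^\beta)\}$. Now \eqref{curve} follows from \eqref{scalar}. Given \eqref{l1}, its right side tends to one exactly when \eqref{l2} holds.

It remains to show that ABOS implies \eqref{l1}. The error $t_{1i}$ is nonincreasing in $l$, and by \eqref{errors} it diverges at $l=-3\log L$. So an ABOS test has $l\ge-3\log L$ eventually. If $l\ge\varepsilon L$ along a subsequence, for some fixed $\varepsilon>0$, then \eqref{II} gives
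\[
t_{2i}\ge G_i(\varepsilon L)-pM_i=2\Phi\big(\sqrt{(1+\varepsilon)C_i}\big)-1+o(1).
\]
This exceeds $h_i$ by a positive constant, which contradicts ABOS.
\end{proof}

The same estimates give the distance between the dependent and independent problems.

\begin{crlry}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $r>0$ and that a fraction of the coordinates bounded away from zero satisfy $\max_{j\ne i}|r_{ij}|=r$. Then
\[
\Ro/\Ri-1=p^{(1-r)/(1+r)+o(1)}.
\]
\end{crlry}
\begin{proof}
The proof of Theorem \ref{oracle} gives $|\Ro-p\sum_ib_i^{N_i}|\le mp^{2-o(1)}$. By Lemma \ref{lower},
\[
b_i^{N_i}-b_i(0)=f\,\EE_0\min\{(\ell_i-\delta)_+,\delta S_i\}\ge0.
\]
Lemma \ref{conf} with $t=\delta$ and $\kappa\uparrow1/(1+r)$ gives the upper bound. If $|r_{ij}|=r$, then $j\in N_i$ eventually, and the difference is at least $\delta f\,\PP_0(\ell_i\ge2\delta,\ell_j\ge1)$. This event contains $\{|Y_i|\ge q,|Y_j|\ge q\}$ for some $q$ with $q^2\sim2\log(1/p)$. Integrating the density of $(Y_i,\operatorname{sign}(r_{ij})Y_j)$ over $[q,q+1]^2$ bounds its probability below by $p^{2/(1+r)+o(1)}$.
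\end{proof}

\subsection{ABOS of tests based on linear statistics:}
Let $U_1,\dots,U_m$ be any linear functions of $\mathbf X$ with unit variance under $\PP_0$. Centred observations and factor-adjusted residuals are examples. Write $U_i=y_i'Z$ with $\|y_i\|=1$. Then $s_{ij}=y_i'x_j$ is the null correlation of $U_i$ and $Y_j$, and a signal at $j$ adds $w_{ij}=u_js_{ij}^2$ to the variance of $U_i$.

\begin{thm}\label{linear}
Under Assumptions \ref{A1} and \ref{A2}, the test that rejects $H_{0i}$ when $U_i^2\ge c$, where $c=L+\log L+l\ge0$, is ABOS if and only if \eqref{l1} and \eqref{l2} hold together with
\begin{gather}
\frac1m\sum_is_{ii}^2\to1,\label{align}\\
\frac\delta m\sum_{i\ne j:\ w_{ij}>1}\bar\Phi\Big(\sqrt{c/(1+w_{ij})}\Big)\to0.\label{leak}
\end{gather}
\end{thm}
\begin{proof}
Use Lemma \ref{reduce} with $A=E=\{U_i^2\ge c\}$, $\Pi=y_iy_i'$ and $N=\{j\ne i:2Lw_{ij}>1\}$. Since $\sum_jw_{ij}\le\bar u\lambda$, both $|N|$ and $M$ are at most $p^{-o(1)}$. By \eqref{II}, and because signals only increase the variance of $U_i$,
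\[
t_{2i}=2\Phi\Big(\sqrt{\frac{(c/L)\,C_i}{s_{ii}^2+1/u_i}}\Big)-1+o(1),\qquad t_{1i}\ge t_0:=2e^{L/2}\bar\Phi(\sqrt c).
\]
By Theorem \ref{main}, the test is ABOS exactly when $m^{-1}\sum_i(t_{1i}+t_{2i}-h_i)\to0$. This forces $t_0=O(1)$, so $\liminf c/L\ge1$. Then $t_{2i}\ge h_i-o(1)$. Furthermore, $t_{2i}-h_i$ is bounded away from zero whenever $c/L\ge1+\varepsilon$ or $s_{ii}^2\le1-\varepsilon$, for fixed $\varepsilon>0$. Hence \eqref{l1} and \eqref{align} are necessary.

Assume these two conditions. Then $m^{-1}\sum_i(t_{2i}-h_i)\to0$, and ABOS is equivalent to $m^{-1}\sum_it_{1i}\to0$. Now \eqref{I} applies with $\Lambda=2L$ and gives
\[
t_{1i}=(1+o(1))\Big\{t_0+2\delta\sum_{j\in N}\bar\Phi\Big(\sqrt{c/(1+w_{ij})}\Big)\Big\}+o(1).
\]
The terms with $w_{ij}\le1$ contribute at most $\delta|N|e^{-c/4}\to0$. Finally, $t_0\sim\sqrt{2/\pi}\,e^{-l/2}/L$. So the average of the $t_{1i}$ vanishes exactly when \eqref{l2} and \eqref{leak} hold.
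\end{proof}

\begin{crlry}\label{four}
Suppose in addition that $\lambda$ and $|\log\delta|$ are bounded. Then \eqref{leak} may be replaced in Theorem \ref{linear} by
\begin{equation}\label{r4}
\frac1m\sum_{i\ne j}r_{ij}^4\to0.
\end{equation}
An ABOS test of the form $U_i^2\ge c_i$ exists if and only if \eqref{r4} holds, even when the cutoffs may depend on $i$.
\end{crlry}
\begin{proof}
Assume \eqref{l1} and \eqref{align}. If $w_{ij}>1$, then $c/(1+w_{ij})\asymp s_{ij}^{-2}$. Since $\bar\Phi(t)\le3t^{-4}$, each summand in \eqref{leak} is $O(s_{ij}^4)$. Conversely, for fixed $\varepsilon>0$, each pair with $|s_{ij}|>\varepsilon$ eventually contributes at least a positive constant. So \eqref{leak} allows only $o(m)$ such pairs, and then $\sum_{i\ne j}s_{ij}^4\le o(m)+\varepsilon^2\lambda m$. Thus \eqref{leak} is equivalent to $\sum_{i\ne j}s_{ij}^4=o(m)$.

Choose the signs of the $U_i$ so that $s_{ii}\ge0$. By \eqref{white},
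\[
\sum_j(s_{ij}-r_{ij})^4\le(\lambda\|y_i-x_i\|^2)^2=4\lambda^2(1-s_{ii})^2.
\]
By \eqref{align} these bounds sum to $o(m)$, and Minkowski's inequality proves the first claim.

If \eqref{r4} holds, take $U_i=Y_i$ and $l=0$. Conversely, take an ABOS test with cutoffs $c_i$. The numbers $t_{1i}+t_{2i}-b_i(0)$ are nonnegative and their average vanishes. So they tend to zero uniformly on a set of $m-o(m)$ coordinates. All estimates above and in Theorem \ref{linear} hold coordinate by coordinate. Applied to any sequence of indices from this set, they give $\sum_{j\ne i}r_{ij}^4\to0$. Each remaining coordinate contributes at most $\lambda$, and \eqref{r4} follows.
\end{proof}

Two examples with fixed $\delta$ show both outcomes. First let $\Sigma=\Psi+VV'$, with $\Psi$ positive diagonal and $V$ of rank $k$. Then $\Psi^{1/2}\Omega\Psi^{1/2}=I-H$, where $0\preceq H\preceq I$ has rank $k$. If $\max_iH_{ii}\le1/3$, then $\lambda\le3/2$, $|r_{ij}|\le1/2$ and $\sum_{i\ne j}r_{ij}^2\le9k/4$. So \eqref{r4} holds for $k=o(m)$ factors. The one-factor models of \citet{GCb} have $H_{ii}=O(1/m)$.

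Next let $\Sigma_{ij}=\varphi^{|i-j|}$ with fixed $0<|\varphi|<1$. Here $\Omega$ is tridiagonal, Assumption \ref{A2} holds with $\lambda\le3$, and $|r_{i,i+1}|\ge|\varphi|/(1+\varphi^2)$. No linear statistics give an ABOS cutoff test, although the $T_i$ do.

\subsection{The equicorrelated case with a general loss:}
Assumption \ref{A2} restricts $\delta$, whereas \citet{RB} require only $L=o(m)$. We now treat their whole range. Let $\Sigma_\epsilon=\sigma_\epsilon^2\{(1-\rho)I+\rho\mathbf{11}'\}$ with $\rho\ge0$. Put $\sigma^2=\sigma_\epsilon^2(1-\rho)+\sigma_0^2$, $u=\tau^2/\sigma^2$ and $\log v=L+\log u$. For $K\sim\mathrm{Bin}(m-1,p)$, define
\[
W=\frac{uK}{m^2},\qquad\Delta(c)=2\log\EE\exp\Big\{\frac{cW}{2(1+W)}\Big\}.
\]

\begin{thm}\label{equi}
Suppose $p\to0$, $L\to\infty$, $L/u\to C\in(0,\infty)$ and $L=o(m)$. The test $(X_i-\bar X)^2\ge\sigma^2c$, where $c=\log v+l\ge0$, is ABOS if and only if
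\[
l=o(L)\qquad\text{and}\qquad l-\Delta(c)+2\log L\to\infty.
\]
For $l=o(L)$ we have $\Delta(c)\sim pL^2/(Cm)$. Consequently, \eqref{l1} and \eqref{l2} characterize the ABOS cutoffs if and only if $pL^2=O(m)$.
\end{thm}
\begin{proof}
Given $\boldsymbol\theta$, the variable $(X_i-\bar X)/\sigma$ is centred normal with variance
\[
1-1/m+W+\theta_iu(1-1/m)^2,
\]
where $K=\sum_{j\ne i}\theta_j$ and $0\le W\le u/m\to0$. Thus $t_{2i}=2\Phi(\sqrt{c/u})-1+o(1)$. Also $t_{1i}$ diverges along any subsequence with $c\le(1-\varepsilon)L$.

Let $c\sim L$. Then $c/(1-1/m+W)=c-cW/(1+W)+o(1)$ uniformly in $W$, so Mills' ratio gives
\[
t_{1i}\sim\sqrt{2/(\pi L)}\;e^{(L-c+\Delta(c))/2}\asymp e^{(\Delta(c)-l)/2}/L.
\]
Jensen's inequality and the binomial generating function give
\[
\frac{c\,\EE W}{1+u/m}\le\Delta(c)\le2mp\big(e^{cu/(2m^2)}-1\big).
\]
Both bounds are equivalent to $k_m=pL^2/(Cm)$, which is $o(L)$.

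The choice $l=2k_m$ therefore has risk $(1+o(1))mp\{2\Phi(\sqrt C)-1\}$. Since $u(1-1/m)\le u_i\le u$, \eqref{ind} shows that $\Ro$ has the same leading term. The characterization now follows from the formulas for $t_{1i}$ and $t_{2i}$. If $k_m$ is bounded, it reduces to \eqref{l1} and \eqref{l2}. Otherwise take $l=k_m/2-2\log L$ along a subsequence on which $k_m\to\infty$, and $l=0$ elsewhere. This satisfies \eqref{l1} and \eqref{l2} but is not ABOS.
\end{proof}

For example, let $p=m^{-1/4}$, $u=L=m^{3/4}$ and $l=0$. The hypotheses of Theorem 3.1 in the preprint of \citet{RB} hold, yet $R/(mp)\to\infty$. That theorem thus needs the additional condition $pL^2=O(m)$. Its proof uses $pu\to0$, which does not follow from its assumptions.

\section{ABOS for Bayesian FDR control:}\label{s4}
For the test $T_i\ge L+l$, define
\[
BFDR(l)=\frac{\sum_i\PP(\theta_i=0,\,A_i(l))}{\sum_i\PP(A_i(l))}.
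\]
Given $\alpha=\alpha_m\in(0,1)$, let $l_\alpha=\inf\{l:BFDR(l)\le\alpha\}$. Put
\[
r_\alpha=\frac{\alpha}{1-\alpha},\qquad\eta=\frac{2\sum_ig_i}{\sum_i(1-h_i)},\qquad\nu=\frac{L\delta r_\alpha}{\eta}.
\]

\begin{thm}
Under Assumptions \ref{A1} and \ref{A2}, the test with cutoff $L+l_\alpha$ is ABOS if and only if $\delta r_\alpha\to0$ and $\log(\delta r_\alpha)=o(L)$. In that case
\[
\frac{R(l_\alpha)}{\Ro}=1+(1+o(1))\frac{2\gamma(\nu-1-\log\nu)}{L}+o(1/L).
\]
\end{thm}
\begin{proof}
The inequality $BFDR(l)\le\alpha$ is equivalent to $q(l)\le\delta r_\alpha$, where $q(l)=\sum_it_{1i}/\sum_i(1-t_{2i})$. The function $q$ is continuous because the $T_i$ have no atoms. By \eqref{errors} and \eqref{scalar},
\begin{equation}\label{q}
q(l)\sim\eta e^{-l/2}/L\qquad\text{for every sequence }l=o(L).
\end{equation}
If the test is ABOS, then by Theorem \ref{main}, whose necessity argument also excludes infinite cutoffs, $l_\alpha$ satisfies \eqref{l1} and \eqref{l2}. Then $q(l_\alpha)=\delta r_\alpha$, and \eqref{q} gives both conditions.

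Conversely, the conditions say that $l_0=-2\log\nu$ satisfies \eqref{l1} and \eqref{l2}. Fix $\varepsilon>0$. By \eqref{q}, eventually $q(l_0+\varepsilon)<\delta r_\alpha$, and $q>\delta r_\alpha$ throughout $[-2\log L,\,l_0-\varepsilon]$. For $l<-2\log L$, monotonicity of $t_{1i}$ and \eqref{errors} bound $q(l)$ below by a positive constant. Hence $l_\alpha=l_0+o(1)$. Substituting in \eqref{curve} completes the proof.
\end{proof}

The term of order $1/L$ vanishes exactly when $\delta r_\alpha\sim\eta/L$. For fixed $\delta$, this is the order of the level recommended by \citet{NR} for independent scale mixtures.

\section{Discussion:}\label{s5}
Centring succeeds under equicorrelation because the partial correlations are $O(1/m)$. Corollary \ref{four} shows exactly how far this extends: within its class, a linear adjustment can be ABOS precisely when \eqref{r4} holds. Beyond that boundary the statistics $T_i$ retain the cutoff conditions of the independent problem.

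As in the fixed cutoff theorems of \citet{B11} and \citet{RB}, the cutoffs here depend on the model parameters, and so does $T_i$. We prove nothing about random cutoffs such as that of Benjamini and Hochberg, which \citet{GCb} treat for one factor. Nor do we characterize the ABOS cutoffs when $\lambda$ grows like a power of $1/p$ or when partial correlations approach $\pm1$, although Theorem \ref{oracle} remains valid there. An extension to non-normal statistics would need a substitute for Lemma \ref{one}.

\end{document}
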